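# Preconditioning at a Cubic Rate for Gaussian Process Log-Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian process calls for the log-determinant of an $n\times n$ kernel matrix. Wenger et al. (2022) showed that a preconditioner of quality $g(\ell)$ and $\ell$ random probes estimate it, and other traces of matrix functions, with relative error $O(\ell^{-1/2}g(\ell))$. For a dense matrix this takes at least $n^2\ell$ operations. We prove that the same number of operations, up to logarithmic factors, gives error $O(\ell^{-1/2}g(\ell)^3)$. A larger exponent would yield a nearly quadratic algorithm for counting triangles. For the log-determinant and its derivative we also give bounds that do not depend on the largest eigenvalue. In particular, the log-marginal likelihood can be computed to additive error $\varepsilon$ in $\tilde O(n^2+d_{\rm eff}^{\omega}/\varepsilon^2)$ operations, where $d_{\rm eff}$ is the effective dimension and $\omega$ is a matrix multiplication exponent.

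## 1 Introduction

Each step of Gaussian process (GP) hyperparameter optimization needs a linear solve, a log-determinant and the derivative of that log-determinant. A Cholesky factorization provides all three at cubic cost. Large problems therefore rely on randomized approximations.

**Preconditioned Trace Estimation.** The standard approach averages random quadratic forms (Hutchinson, 1989), each evaluated by Lanczos quadrature (Ubaru et al., 2017). Wenger et al. (2022) treat a preconditioner exactly and sample only the residual. Their main theorem multiplies the Monte Carlo rate $\ell^{-1/2}$ by the relative size $g(\ell)$ of that residual.

**Limits of this Approach.** A good preconditioner lowers the variance of a probe, but the probe still costs $n^2$ operations. Moreover, the first two Taylor terms of the residual are sampled, although one pass over the entries determines them. Both losses can be avoided for kernel matrices, whose entries are available.

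**Contributions.** We compute those two terms exactly and evaluate the rest on sketches whose size is set by the residual. This gives

(a) *the rate $\ell^{-1/2}g(\ell)^3$* for analytic matrix functions (Theorem 1), with a conditionally optimal exponent (Proposition 1).

A determinant identity that removes large eigenvalues then gives

(b) *bounds for the log-determinant and its derivative that are independent of the largest eigenvalue* (Theorems 2 and 3).

For GP regression we obtain

(c) *the log-marginal likelihood in $\tilde O(n^2+d_{\rm eff}^\omega/\varepsilon^2)$ operations* (Theorem 4). For constant $\varepsilon$, this matches the bound of Dereziński and Sidford (2025) for a single linear solve, up to logarithmic factors.

## 2 Background

### 2.1 Gaussian Processes

Let $K=k(X,X)+\sigma^2I$ be the kernel matrix of $n\ge2$ inputs, including noise, and let $y$ be the outputs. The log-marginal likelihood and its derivative in a hyperparameter are

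$$
\mathcal L=-\tfrac12\big(y^\top K^{-1}y+\log\det K+n\log2\pi\big),\qquad
\partial\mathcal L=\tfrac12y^\top K^{-1}(\partial K)K^{-1}y-\tfrac12\operatorname{tr}(K^{-1}\partial K).
$$

The effective dimension is $d_{\rm eff}=\operatorname{tr}(I-\sigma^2K^{-1})$.

### 2.2 Numerical Toolbox

**Cost Model.** We count exact real operations. Reading an entry, taking a square root, drawing a random index and evaluating a fixed function $f$, $f'$ or $f''$ each cost one operation. A symmetric $m\times m$ eigendecomposition costs $O(m^3)$. We fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations; classical arithmetic has $\omega=3$. The notation $\tilde O$ hides powers of $\log n$. Throughout,

$$
0<\delta\le\tfrac12,\qquad \log\delta^{-1}\le\ell\le n,\qquad \varepsilon_{\rm MC}=\sqrt{\log(\delta^{-1})/\ell}.
$$

**Stochastic Trace Estimation.** Let $P$ be a preconditioner with $\operatorname{tr}f(K)=\operatorname{tr}f(P)+\operatorname{tr}\Delta_f$ and

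$$
\|\Delta_f\|_F\le c_\Delta\, g(\ell)\,\|f(K)\|_F. \tag{1}
$$

Theorem 1 of Wenger et al. (2022) applies $\ell\gtrsim\log\delta^{-1}$ probes to $\Delta_f$. With probability $1-\delta$, the error is at most

$$
C\varepsilon_{\rm MC}\|\Delta_f\|_F\le Cc_\Delta\,\varepsilon_{\rm MC}\,g(\ell)\,\|f(K)\|_F. \tag{2}
$$

For dense $K$ and $m$ Krylov steps per probe, the cost is $O(n^2m\ell)$.

**Preconditioning.** We assume that $P=BB^\top$ has known determinant and that $B^{-1}$ and $B^{-\top}$ can be applied in $O(n\ell)$ operations. This includes $P=\sigma^2I+LL^\top$ with $L\in\mathbb R^{n\times\ell}$. The matrix

$$
M=B^{-1}KB^{-\top}=I+E
$$

can then be formed in $O(n^2\ell)$ operations, and the residual for the log-determinant is $\Delta_{\log}=\log M$. We exclude the trivial case $E=0$ and define the *residual dimension*

$$
r=\operatorname{tr}\big(E^2(I+E^2)^{-1}\big)\le\min\{n,\ 2\|\Delta_{\log}\|_F^2\}. \tag{3}
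$$

To check the inequality, use $|x|\le|\log(1+x)|$ for $-1<x\le0$. For $x\ge0$, use $x/\sqrt{1+x^2}\le\sqrt2\,x/(1+x)\le\sqrt2\log(1+x)$.

## 3 Log-Determinant Estimation

Expand $\operatorname{tr}f(K)$ around $P$. After the terms of order at most two are removed, every remaining term has at least three factors $R=K-P$. We place an independent sketch of size $s$ between consecutive factors. When $\|R\|_2$ is of order one, taking $s\approx\|R\|_F^2$ keeps the variance of a probe at order $\|R\|_F^2$, while its cost falls from $n^2$ to $s^2$. Variance times cost is then of order $\|R\|_F^6$, which accounts for the cubic rate.

### 3.1 Variance-reduced Stochastic Trace Estimation

**Theorem 1 (Trace Estimation at a Cubic Rate).** *Let $f$ be real analytic near a compact interval $\mathcal I$. Let $K$ be symmetric and $P=\sigma^2I+LL^\top$ with $L\in\mathbb R^{n\times\ell}$, both with spectrum in $\mathcal I$. In $O(n^2\ell)+\tilde O(n^2\log\delta^{-1})$ operations one can compute $\tau$ such that, with probability $1-\delta$,*

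$$
|\tau-\operatorname{tr}f(K)|\le C\,\varepsilon_{\rm MC}\,\frac{\|K-P\|_F^3}{n}. \tag{4}
$$

*If $f'$ has no zero in $\mathcal I$ and (1) holds for $\Delta_f=f(K)-f(P)$, then*

$$
|\tau-\operatorname{tr}f(K)|\le C'c_\Delta^3\sqrt{\log\delta^{-1}}\;\ell^{-1/2}g(\ell)^3\,\|f(K)\|_F. \tag{5}
$$

*All constants depend only on $f$ and $\mathcal I$.*

*Proof.* See Section S2.

**Comparison of Theorem 1 and Existing Results.** Bound (5) is (2) with $c_\Delta g(\ell)$ replaced by its cube. It also includes the polynomial approximation error, which (2) leaves out. In return, we need an analytic $f$ and access to entries. The choice $g(\ell)=\ell^{-1/2}$, for which (2) gives the $\ell^{-1}$ rate of Hutch++ (Meyer et al., 2021), now gives $\ell^{-2}$. Lower bounds on matrix-vector queries (Woodruff et al., 2022) do not apply, because the estimator reads entries.

The exponent three cannot be raised, even with a polynomial loss in $n$, unless triangles in dense graphs can be counted in nearly quadratic time.

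**Proposition 1 (Optimality of the Exponent).** *Fix $a\ge2$ and $c,\eta>0$. Suppose that $\tilde O(n^a)$ operations suffice to estimate $\log\det(I+E)$ within $n^c\|E\|_F^{3+\eta}$, with probability $2/3$, for every symmetric $E$ with $\|E\|_F\le\frac12$. Then the triangles of any $n$-vertex graph can be counted exactly in $\tilde O(n^a)$ operations, with probability $2/3$.*

*Proof.* See Section S2.

### 3.2 Forward Pass

The constants in Theorem 1 grow with the spectral interval, and the largest eigenvalue of a kernel matrix usually grows with $n$. For the log-determinant we need only the one-sided condition

$$
P\preceq\beta K\quad\text{for a known constant }\beta\ge1. \tag{6}
$$

It holds with $\beta=1$ for partial Cholesky, Nyström and truncated SVD preconditioners, and for $P=\sigma^2I$. Operation counts below have constants depending on $\beta$, and hold on the same event as the error bounds.

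**Theorem 2 (Error Bound for $\log\det K$).** *Assume (6), let $M$ be given and let $0<\varepsilon\le1$. With probability $1-\delta$, one can compute $\log\det K$ to additive error $\varepsilon$ in*

$$
\tilde O\Big(\big(n^2+\min\{r^3,r^\omega\}\,\varepsilon^{-2}\big)\log\delta^{-1}\Big) \tag{7}
$$

*operations.*

*Proof.* See Section S3.3.

**Corollary 1.** *Assume (6). In $\tilde O(n^2\ell+r^\omega\log\delta^{-1})$ operations one can compute $\tau$ with*

$$
\boxed{\ \mathbb P\Big(|\tau-\log\det K|\le\frac rn\,\varepsilon_{\rm MC}\|\Delta_{\log}\|_F\Big)\ge1-\delta.\ }
$$

*If also $K\preceq\beta P$, the term $r^\omega\log\delta^{-1}$ can be dropped.*

*Proof.* See Section S3.3.

This improves (2) by the factor $r/n\le1$. Under (1), inequality (3) bounds the error by

$$
2\mu\,c_\Delta^3\,\varepsilon_{\rm MC}\,g(\ell)^3\,\|\log K\|_F,\qquad \mu=\|\log K\|_F^2/n .
$$

The factor $\mu$ is bounded uniformly in $n$. Indeed, if $k(x,x)\le o^2$, concavity of $\log^2(e+t)$ on $t\ge0$ gives $\sqrt\mu\le|\log\sigma^2|+\log(e+o^2/\sigma^2)$.

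The extra cost $r^\omega\log\delta^{-1}$ is $O(n^2\ell)$ whenever the boxed error bound is at most one, because (3) then gives $r^3\log\delta^{-1}\le2n^2\ell$.

### 3.3 Backward Pass

The derivative of the log-determinant is a trace against an inverse.

**Theorem 3 (Error Bound for $\operatorname{tr}(M^{-1}J)$).** *In the setting of Theorem 2, let $J\in\mathbb R^{n\times n}$ be given. With probability $1-\delta$, one can compute $\operatorname{tr}(M^{-1}J)$ to additive error $\varepsilon r^{-1/2}\|M^{-1}J\|_F$ within the operation count (7).*

*Proof.* See Section S3.3.

Let $P'$ be any symmetric matrix that can be applied in $O(n\ell)$ operations, such as the derivative of a low-rank preconditioner. Put

$$
\Delta_\partial=B^\top\big(K^{-1}\partial K-P^{-1}P'\big)B^{-\top}.
$$

**Corollary 2.** *With the assumptions and operation counts of Corollary 1, one can compute $\tau$ with*

$$
\boxed{\ \mathbb P\Big(|\tau-\operatorname{tr}(K^{-1}\partial K)|\le\frac rn\,\varepsilon_{\rm MC}\|\Delta_\partial\|_F\Big)\ge1-\delta.\ }
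$$

*Proof.* See Section S3.3.

For $P'=\partial P$, the matrix $\Delta_\partial$ is the backward residual of Wenger et al. in preconditioned coordinates. The change of coordinates can alter its Frobenius norm. If this norm and the forward residual both decay like $g(\ell)$, the rate is again cubic.

The choice $P'=0$ needs no assumption on $\partial P$. In that case $M^{1/2}\Delta_\partial M^{-1/2}$ is symmetric and similar to $K^{-1}\partial K$. Schur's inequality gives $\|\Delta_\partial\|_F\le\sqrt{\kappa(M)}\,\|K^{-1}\partial K\|_F$, where $\kappa$ is the condition number. The relative error is therefore $O(\sqrt{\kappa(M)}\,\varepsilon_{\rm MC}\,g(\ell)^2)$.

## 4 Efficient GP Hyperparameter Optimization

### 4.1 Log-Marginal Likelihood

Theorem 2 is already useful with the trivial preconditioner $P=\sigma^2I$.

**Theorem 4 (Error Bound for the Log-Marginal Likelihood).** *Let $0<\varepsilon\le1$, and let $1/\varepsilon$ and $\|y\|_2/\sigma$ be polynomially bounded in $n$. For any kernel and any inputs, $\mathcal L$ can be computed to additive error $\varepsilon$, with probability $0.9$, in*

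$$
\tilde O\big(n^2+d_{\rm eff}^\omega/\varepsilon^2\big)
$$

*operations.*

*Proof.* See Section S4.

For comparison, take $\varepsilon=1$ and suppose $K$ has $k\asymp d_{\rm eff}$ eigenvalues above $2\sigma^2$. If $P=\sigma^2I+LL^\top$ and $L$ has at most $k/2$ columns, then $M$ has at least $k/2$ eigenvalues above $2$. Reaching error one through (2) thus requires $\Omega(k)$ probes or a factor with $\Omega(k)$ columns. In classical arithmetic these cost order $n^2k$ and $nk^2$, respectively. At $k=n^{2/3}$ the better of the two is $n^{7/3}$, whereas Theorem 4 gives $\tilde O(n^2)$.

### 4.2 Preconditioner Choice

Table 1 inserts rates $g(\ell)$ listed by Wenger et al. (2022, Table 1) into the two bounds. The constants attached to these rates may depend on $n$, and they are cubed too.

*Table 1: Dependence of the error on $\ell$, for inputs of dimension $d$.*

| Kernel | Preconditioner | Bound (2) | Theorem 1 |
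|---|---|---|---|
| any | truncated SVD | $\ell^{-1}$ | $\ell^{-2}$ |
| RBF, $d=1$ | partial Cholesky | $\ell^{-1/2}e^{-c\ell}$ | $\ell^{-1/2}e^{-3c\ell}$ |
| RBF | quadrature Fourier features | $\ell^{-1/2}e^{-b\ell^{1/d}}$ | $\ell^{-1/2}e^{-3b\ell^{1/d}}$ |
| Matérn($\nu$) | partial Cholesky | $\ell^{-2\nu/d-3/2}$ | $\ell^{-6\nu/d-7/2}$ |

### 4.3 Algorithm

**Algorithm 1 (Log-Determinant).**

1. Form $E=B^{-1}KB^{-\top}-I$.
2. If $\|E\|_F\le\frac12$, return $\log\det P+\operatorname{tr}E-\frac12\|E\|_F^2$ plus the sketched remainder of Proposition S1.
3. Otherwise estimate $r$ (Lemma S4).
4. From two sketches of size $\tilde O(r)$, build a small triangular matrix $\Psi$ and an implicit, well-conditioned matrix $Z$ with $\det M=\det\Psi\det Z$ (Lemma S5).
5. Estimate $\log\det Z$ from the series (S5) by Lemma S3(b), and add $\log\det P+\log\det\Psi$.

**Computational Complexity.** The estimators store $\tilde O(n^2)$ numbers. Unlike Krylov methods, they gain nothing from a fast matrix-vector product with $K$. The constants and logarithmic factors in our proofs are large. We make no claim about floating-point stability or practical speed, and report no experiments.

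### 4.4 Related Work

Variance reduction by deflation was refined by Chen and Hallman (2022), Persson and Kressner (2022) and Epperly et al. (2024). Cortinovis and Toni (2026) and Kaminetz and Webber (2026) bound the error of the preconditioned log-determinant estimator for Nyström and Vecchia preconditioners. These methods apply each probe to the full matrix, and their sampling error is linear in the residual. Bounds on $\|\Delta_{\log}\|_F$ from such analyses can be inserted into Corollary 1.

The estimator of $\operatorname{tr}A^p$ with independent sketches between the factors is due to Braverman et al. (2018), as is its variant with one single-row sketch. Lemma S3 adapts it to a perturbation of a known matrix, with polynomial dependence on the degree. Costs governed by Frobenius norms also arise in quantum-inspired algorithms (Bakshi and Tang, 2024). Treating low-order traces exactly is an old device (Thron et al., 1998; Barry and Pace, 1999). Proposition 1 follows the triangle reductions of Musco et al. (2018).

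Dereziński and Sidford (2025), building on Dereziński et al. (2024), solve dense systems with $k$ large eigenvalues in $\tilde O(n^2+k^\omega)$ operations. We borrow from these works the use of a second sketch for the inner Gram matrix. Lemma S5 combines it with two-sided sketching (Clarkson and Woodruff, 2009) and the regression analysis of Cohen et al. (2016) to obtain a determinant identity. Durfee et al. (2017) approximate determinants of symmetric diagonally dominant M-matrices in nearly quadratic time. We know of no earlier bound of the form (7).

## 5 Conclusion

For dense matrices, a preconditioner can reduce the cost of a probe as well as its variance. Together with two exact Taylor terms, this cubes the known rate. It also brings the cost of the GP likelihood, at constant additive accuracy, down to that of a linear solve. It remains open whether the same bounds hold with nearly linear memory, and whether the dependence on $\varepsilon$ in (7) is optimal.

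# Supplementary Material

Section S1 collects facts about sketches. Section S2 proves Theorem 1 and Proposition 1. Section S3 treats the forward and backward pass, and Section S4 the likelihood. We use repeatedly that the median of $O(\log\delta^{-1})$ independent runs raises success probability $3/4$ to $1-\delta$.

## S1 Background on Sketching

In dimension $N$, let $H$ consist of the first $N$ columns of the $\pm1$ Walsh–Hadamard matrix of order $2^{\lceil\log_2N\rceil}$. It can be applied in $O(N\log N)$ operations. A *sketch of size $s$* is a matrix $S$ with rows $s^{-1/2}h_u^\top\Sigma$, $u=1,\dots,s$. Here the $h_u$ are independent uniform rows of $H$, and $\Sigma=\operatorname{diag}(\xi_a)$ has independent uniform signs. We write $\Xi=S^\top S-I$.

**Lemma S1 (Second Moments).** *Let $w\in\{\pm1\}^s$ be uniform and $z=S^\top w$. Then $\mathbb E[S^\top S\mid\Sigma]=\mathbb E[zz^\top\mid\Sigma]=I$, and every fixed $Y$ satisfies*

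$$
\mathbb E[(\operatorname{tr}Y\Xi)^2]\le\tfrac2s\|Y\|_F^2,\qquad \operatorname{Var}(z^\top Yz)\le2\|Y\|_F^2 .
$$

*For independent sketches of size $s$ and fixed $A_0,\dots,A_q$ with $q\ge1$, the product $W=A_0\Xi_1A_1\cdots\Xi_qA_q$ satisfies*

$$
\mathbb E\|W\|_F^2\le\Big(\frac2s\Big)^q\prod_{i=0}^q\|A_i\|_F^2,\qquad
\mathbb E[(\operatorname{tr}W)^2]\le\Big(\frac2s\Big)^q\|A_qA_0\|_F^2\prod_{i=1}^{q-1}\|A_i\|_F^2. \tag{S1}
$$

*Proof.* The columns of $H$ are orthogonal, so $\mathbb E[h_{ua}h_{ub}]=1_{a=b}$. This gives the conditional means.

The diagonal of $\Xi$ vanishes. For $a\ne b$, the entry $\Xi_{ab}=\xi_a\xi_bs^{-1}\sum_uh_{ua}h_{ub}$ has variance $1/s$. The signs make distinct unordered pairs uncorrelated. Hence $\mathbb E[(\operatorname{tr}Y\Xi)^2]=s^{-1}\sum_{a<b}(Y_{ab}+Y_{ba})^2$.

Next, $z_a^2-1=\frac2s\sum_{u<v}w_uw_vh_{ua}h_{va}$. These variables are uncorrelated for distinct $a$ and have variance at most $2$. In particular $\mathbb E[z_a^2z_b^2]=1$ for $a\ne b$. The signs make the products $z_az_b$, $a<b$, uncorrelated with each other and with every $z_c^2$. Therefore

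$$
\operatorname{Var}(z^\top Yz)\le\sum_{a<b}(Y_{ab}+Y_{ba})^2+2\sum_aY_{aa}^2\le2\|Y\|_F^2.
$$

Applying the first bound to each entry of $A\Xi A'$ gives $\mathbb E\|A\Xi A'\|_F^2\le\frac2s\|A\|_F^2\|A'\|_F^2$. Induction proves the first part of (S1). For the second, move $A_q$ to the front of the trace, average over $\Xi_q$, and apply the first part. ∎

The next fact is standard (compare Tropp, 2011; Cohen et al., 2016). Below, $C_0$ is a large absolute constant.

**Lemma S2 (Embedding).** *Let $\rho\ge1$ and $s\ge C_0\rho\log^2n$. If $A$ has $n$ rows, $\|A\|_2\le1$ and $\|A\|_F^2\le\rho$, then $\|A^\top\Xi A\|_2\le\frac12$ with probability $0.99$.*

*Proof.* By the SVD we may assume that $A$ has at most $n$ columns. Fixed vectors $v_a$ satisfy $\mathbb P(\|\sum_a\xi_av_a\|\ge t)\le2\exp(-t^2/(2\sum_a\|v_a\|^2))$ (Pinelis, 1994). So with probability $0.995$, all rows of $H\Sigma A$ have squared norm $O(\rho\log n)$.

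Given such signs, $A^\top\Xi A$ is a sum of independent centered symmetric matrices. Each summand, and the sum of their expected squares, has norm at most $b=O(\rho\log n/s)$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that the sum has norm at least $t$ by $2n\exp(-t^2/(2b+2bt/3))$. Take $t=\frac12$. ∎

Define $\phi(Y)=\operatorname{tr}\big(Y^\top Y(I+Y^\top Y)^{-1}\big)$, so that $r=\phi(E)$. If $\phi(Y)\le\rho$, the lemma applies to $A=Y(I+Y^\top Y)^{-1/2}$ and gives

$$
\tfrac12(I+Y^\top Y)\preceq I+Y^\top S^\top SY\preceq\tfrac32(I+Y^\top Y). \tag{S2}
$$

## S2 Stochastic Trace Estimation

Call a matrix *simple* if, after a permutation of coordinates, it is block diagonal with blocks of order at most four. Call it *$s$-factored* if it is given as $A_0+A_1A_2A_3$, with all four matrices explicit and $A_2$ of size $O(s)\times O(s)$.

**Lemma S3 (Sketched Products).** *Let $X=X_0+R\in\mathbb R^{N\times N}$ with $X_0$ simple. Let $\Gamma\ge2$ and $0\le j\le\Gamma$. Assume $\|R\|_2\le\Gamma$ and $\|X^i\|_2\le\Gamma$ for $0\le i\le j$.*

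*(a) Let $R,Y_1,Y_2,J$ be explicit, with $\|Y_i\|_2\le\Gamma\|R\|_2$ and $\|Y_i\|_F\le\Gamma\|R\|_F$. For each $T>0$, there is an unbiased estimator of $\operatorname{tr}(X^jY_1Y_2J)$ with variance at most $\Gamma^{O(1)}\|R\|_F^4\|J\|_F^2/T$ and cost $O(T)+\Gamma^{O(1)}N^2\log N$.*

*(b) Let $s\ge2\Gamma^3\|R\|_F^2$ and $t$ be positive integers, and let $R,J$ be $s$-factored. There is an unbiased estimator of $\operatorname{tr}(X^jJ)$ with variance at most $\Gamma^{O(1)}\|J\|_F^2/(st)$ and cost $\Gamma^{O(1)}(N(N+s)\log N+ts^\omega)$.*

*Proof.* In (a), choose $s=\max\{1,\lceil2\Gamma^3\|R\|_F^2\rceil\}$. In both parts $\gamma=2\Gamma^2\|R\|_F^2/s$ is at most $1/\Gamma$, so $(1+\gamma)^j\le e$. Take independent sketches $S_0,\dots,S_j,S',S''$ of size $s$, and put

$$
\hat X_i=X_0+RS_i^\top S_i=X+R\,\Xi_i .
$$

*Variance in (a).* One sample is $z^\top Wz$, where $z=S_0^\top w$ and

$$
W=\hat X_j\cdots\hat X_1\,Y_1(I+\Xi')\,Y_2(I+\Xi'')\,J .
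$$

Expand $W$ according to which of the matrices $\Xi$ occur. Distinct terms are orthogonal in expectation, since one of them is linear in a centered matrix that is independent of everything else in both. The same holds for their traces.

Apply (S1) to each random term, and use $|\operatorname{tr}(AJ)|\le\|A\|_F\|J\|_F$ in its matrix form $\|A_qA_0\|_F\le\|A_q\|_F\|A_0\|_F$. Each segment $A_i$ ends in $R$, $Y_1$, $Y_2$ or $J$. Bound this last factor in Frobenius norm and the others in spectral norm, treating each run of $X$'s as one power. A term containing $q$ of $\Xi_1,\dots,\Xi_j$ has at most $q+1$ runs. The deterministic term contributes nothing to the variance, and its Frobenius norm is bounded in the same way. Summing shows that both $\mathbb E\|W\|_F^2$ and $\operatorname{Var}(\operatorname{tr}W)$ are at most

$$
v=\Gamma^2(1+\gamma)^j\|J\|_F^2\prod_{i=1,2}\Big(\|Y_i\|_2^2+\tfrac2s\|Y_i\|_F^2\Big)
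\le e\Gamma^6\Big(\|R\|_2^2+\tfrac2s\|R\|_F^2\Big)^2\|J\|_F^2 .
$$

Conditioning on $W$ and using Lemma S1 gives $\operatorname{Var}(z^\top Wz)\le3v$. Since $s\|R\|_2^2\le(1+2\Gamma^5)\|R\|_F^2$,

$$
s^2v\le\Gamma^{O(1)}\|R\|_F^4\|J\|_F^2. \tag{S3}
$$

*Variance in (b).* One sample is $\operatorname{tr}(S_0WS_0^\top)$, where $W=\hat X_j\cdots\hat X_1J$. Its variance is at most $\operatorname{Var}(\operatorname{tr}W)+\frac2s\mathbb E\|W\|_F^2$. As above, $\mathbb E\|W\|_F^2\le e\Gamma^2\|J\|_F^2$. In a term with $q\ge1$ random factors, $A_qA_0$ has the form $X^aJX^bR$ and Frobenius norm at most $\Gamma^3\|J\|_F$. By (S1),

$$
\operatorname{Var}(\operatorname{tr}W)\le\frac2s\Gamma^6\|J\|_F^2\sum_{q\ge1}\binom jq\gamma^{q-1}\le\frac{2e\Gamma^7}s\|J\|_F^2 .
$$

*Repetition.* Keep all sign matrices fixed, and redraw only the row indices and $w$. Given the signs, the samples are independent, and each has the target trace as its mean. They are therefore uncorrelated, and averaging divides the variance by their number.

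*Cost.* Evaluate $Wz$ from right to left. Store the current vector as a sum of at most $j+1$ expressions $X_0^aYS^\top u$. Here $Y\in\{R,Y_1,Y_2,J\}$, $S$ is an earlier sketch, and $u\in\mathbb R^s$.

Applying $\hat X_i$ raises each exponent $a$ by one and appends $RS_i^\top u'$, where $u'$ is the sum of the vectors $(S_iX_0^aYS^\top)u$. The other steps have the same form. A sample thus takes $O(\Gamma^2)$ products of an $s\times s$ matrix with a vector.

Up to scaling, each of these matrices is obtained by selecting rows and columns of a table $H\tilde\Sigma X_0^aY\Sigma H^\top$, where $\tilde\Sigma$ and $\Sigma$ are the signs of the two sketches. There are $O(\Gamma^2)$ tables. They depend only on the signs, and are computed once in $\Gamma^{O(1)}N^2\log N$ operations.

In (a), a sample therefore costs $O(\Gamma^2s^2)$. Take $\lceil T/(\Gamma s)^2\rceil$ samples. The variance bound follows from (S3), and the cost bound from $s\le1+2\Gamma^5N$.

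In (b), replace $w$ by the identity matrix. For $Y=A_0+A_1A_2A_3$, tabulate the transforms of $X_0^aA_0$, $X_0^aA_1$ and $A_3$ separately. Each required $s\times s$ matrix is then assembled in $O(s^\omega)$ operations, and a sample costs $O(\Gamma^2s^\omega)$. Take $t$ samples. ∎

**Proposition S1 (Perturbation of a Diagonal Matrix).** *Let $f$ be real analytic near a compact interval $\mathcal I$. Let $\Lambda$ be diagonal and $A=\Lambda+\Theta$ symmetric, both $n\times n$ with spectrum in $\mathcal I$. For each $T>0$, one can estimate in $O(T)+\tilde O(n^2)$ operations*

*(a) $\operatorname{tr}f(A)$, with root mean square error at most $C\|\Theta\|_F^3/\sqrt T$;*

*(b) $\operatorname{tr}(f(A)\Theta^2J)$ for a given $J$, with root mean square error at most $C\|\Theta\|_F^2\|J\|_F/\sqrt T$.*

*The constants depend only on $f$ and $\mathcal I$.*

*Proof.* If $T\ge n^3$, compute exactly. Otherwise rescale so that $\mathcal I=[-1,1]$. By analyticity, $f$ has a Chebyshev expansion $\sum_kc_k\mathsf T_k$ with $|c_k|\le C\vartheta^k$ for some $\vartheta<1$. The coefficients depend only on $f$ and $\mathcal I$, and we regard them as given. Put

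$$
X=\begin{pmatrix}2A&-I\\I&0\end{pmatrix},\qquad X_0=\begin{pmatrix}2\Lambda&-I\\I&0\end{pmatrix},\qquad R=\begin{pmatrix}2\Theta&0\\0&0\end{pmatrix}.
$$

Let $\mathsf U_i$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$ and $\mathsf U_{-2}=-1$. Induction gives

$$
X^i=\begin{pmatrix}\mathsf U_i(A)&-\mathsf U_{i-1}(A)\\ \mathsf U_{i-1}(A)&-\mathsf U_{i-2}(A)\end{pmatrix}.
$$

Hence $\|X^i\|_2\le2i+2$, and the diagonal blocks of $X^i$ sum to $2\mathsf T_i(A)$. The same holds for $X_0$ and $\Lambda$. At degree $k$ we use Lemma S3 with $\Gamma=2k+4$.

(a) Apply the identity

$$
X^k=X_0^k+\sum_{a=0}^{k-1}X^{k-1-a}RX_0^a \tag{S4}
$$

three times. This writes $X^k$ as its second-order Taylor polynomial in $R$ plus

$$
D_k=\sum_{j+a+b+c=k-3}X^j(RX_0^a)(RX_0^b)(RX_0^c).
$$

It follows that $\operatorname{tr}f(A)=\tau_2+\frac12\sum_{k\ge3}c_k\operatorname{tr}D_k$, where

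$$
\tau_2=\sum_if(\lambda_i)+\sum_if'(\lambda_i)\Theta_{ii}+\frac12\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\Theta_{ij}^2 .
$$

Here $\lambda_i=\Lambda_{ii}$, and the quotient means $f''(\lambda_i)$ when $\lambda_i=\lambda_j$. This formula for the Taylor polynomial holds for monomials by expansion. It extends to $f$ because the Chebyshev series converges in $C^2$. Computing $\tau_2$ costs $O(n^2)$.

The sum $D_k$ has at most $k^3$ terms, each with trace at most $\Gamma^4\|R\|_F^3$ in absolute value. Truncating at degree $O(\log n)$ thus causes error at most $n^{-3/2}\|\Theta\|_F^3\le\|\Theta\|_F^3/\sqrt T$.

Estimate each retained term of $D_k$ by Lemma S3(a) with budget $T/(k+1)^5$. The total cost is $O(T)+\tilde O(n^2)$. The root mean square error is at most

$$
\sum_k|c_k|(2k+4)^{O(1)}\,\|\Theta\|_F^3/\sqrt T,
$$

and this series converges.

(b) Put $Y=\operatorname{diag}(\Theta,\Theta)$. Then $2\operatorname{tr}(\mathsf T_k(A)\Theta^2J)=\operatorname{tr}(X^kY^2\operatorname{diag}(J,J))$, which is at most $2\|\Theta\|_F^2\|J\|_F$ in absolute value. Truncate as before, and apply Lemma S3(a) with $Y_1=Y_2=Y$ and the same budgets. ∎

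**Proof of Theorem 1.** A Householder QR factorization of $L$ and an $\ell\times\ell$ eigendecomposition diagonalize $P$. Applying the same orthogonal transformation to $K$ costs $O(n^2\ell)$.

Use Proposition S1(a) with $T=n^2/\varepsilon_{\rm MC}^2$. By Markov's inequality, one run satisfies (4) with probability $3/4$. The median of $O(\log\delta^{-1})$ runs has the stated cost and success probability.

For (5), let $(\lambda_i,u_i)$ and $(\nu_j,v_j)$ be orthonormal eigenpairs of $K$ and $P$. Then

$$
\|\Delta_f\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\nu_j)\big)^2(u_i^\top v_j)^2\ge\min_{\mathcal I}|f'|^2\,\|K-P\|_F^2 .
$$

Insert this and (1) into (4), and use $\|f(K)\|_F^2/n\le\max_{\mathcal I}|f|^2$. ∎

**Proof of Proposition 1.** Let $A$ be the adjacency matrix of a graph with $\triangle$ triangles. Then $\operatorname{tr}A=0$, $\operatorname{tr}A^3=6\triangle$ and $\|A\|_F\le n$. For $0<t\le1/(2n)$, the series for the logarithm gives

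$$
\big|\log\det(I+tA)+\tfrac12t^2\|A\|_F^2-2t^3\triangle\big|\le(tn)^4 .
$$

Choose $t=n^{-b}$, with $b$ so large that $n^c(tn)^{3+\eta}+(tn)^4<t^3$. The estimate for $E=tA$ then determines $\triangle$ with error below $\frac12$, and rounding recovers it. ∎

## S3 Log-Determinant Estimation

### S3.1 Estimating the Residual Dimension

**Lemma S4.** *With probability $1-\delta$, one can compute $\bar r\in[r,180r]$ in $\tilde O((n^2+r^\omega)\log\delta^{-1})$ operations.*

*Proof.* We have $\|E\|_F^2/(1+\|E\|_F^2)\le r\le\|E\|_F^2$. If $\|E\|_F\le\frac12$, return $\|E\|_F^2$. Otherwise $r\ge\frac15$.

For $\rho\ge1$, draw sketches $S,S'$ of size $s=\lceil C_0\rho\log^2n\rceil$ and compute $\psi=\phi(S'ES^\top)$. This costs $\tilde O(n^2+\rho^\omega)$. The function $\phi(Y)$ is concave in $Y^\top Y$ and invariant under transposition, so $\mathbb E\psi\le r$. Thus $\rho\ge90r$ implies $\psi<\rho/9$ with probability $0.9$.

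For the converse, suppose $\phi(Y)\ge t$ with $\frac13\le t\le\rho$. We claim that $\phi(SY)\ge t/3$ with probability $0.98$. Scaling $Y$ down decreases $\phi(SY)$, so assume $\phi(Y)=t$. With $A$ as in (S2), that inequality gives $\phi(SY)\ge\frac23\|SA\|_F^2$. By Lemma S1, $\|SA\|_F^2$ has mean $t$ and variance at most $2t/s$. It is therefore at least $t/2$ with probability $0.99$, which proves the claim.

Using the claim twice shows that $\rho\le r$ implies $\psi\ge\rho/9$ with probability $0.96$. Now test $\rho=1,2,4,\dots$, each $O(\log(n/\delta))$ times. Return the first $\rho$ for which most trials give $\psi<\rho/9$. A union bound finishes the proof. ∎

### S3.2 Removing the Large Eigenvalues

Let $\max\{r,1\}\le\rho=O(n)$. Draw independent sketches $S_1,S_2$ in dimension $n$, of sizes $s_1=\lceil C_0\rho\log^2n\rceil$ and $s_2=\lceil2C_0s_1\log^2n\rceil$. Define

$$
U=ES_1^\top,\qquad \bar U=\begin{pmatrix}U\\I\end{pmatrix},\qquad G=I+(S_2U)^\top S_2U=\Psi\Psi^\top,
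$$

where $\Psi$ is the Cholesky factor. For a matrix $Y$ with $n$ rows, put

$$
\mathcal R(Y)=\begin{pmatrix}Y\\0\end{pmatrix}-\bar UG^{-1}(S_2U)^\top S_2Y .
$$

Finally, define a square matrix of order $n+s_1$ by its two block columns:

$$
Z=\left[\ \begin{pmatrix}I\\0\end{pmatrix}+\mathcal R(E),\quad \bar U\Psi^{-\top}\right].
$$

**Lemma S5 (Decomposition of the Determinant).** *Assume (6) and fix $J\in\mathbb R^{n\times p}$ with $p\le n$. The matrices $Z$ and $\mathcal R(J)$ can be obtained in $s_2$-factored form in $\tilde O(n^2+\rho^\omega)$ operations. They satisfy*

$$
\det M=\det\Psi\,\det Z,\qquad M^{-1}J=[I,0]\,Z^{-1}\mathcal R(J).
$$

*With probability $0.97$,*

$$
\|Z\|_2\le4,\qquad\|Z^{-1}\|_2\le8\beta,\qquad\|Z-I\|_F^2\le10s_1,\qquad\|\mathcal R(J)\|_F^2\le20\|M^{-1}J\|_F^2 .
$$

*Proof. Cost and identities.* Fast transforms give $U$, $S_2U$, $S_2E$ and $S_2J$ in $\tilde O(n^2)$ operations. Forming $G$, and factoring and inverting it by block recursion, costs $O(s_2^\omega)$. The definition of $\mathcal R(J)$ is a factored form, and so is

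$$
Z=\operatorname{diag}(M,0)+\bar U\,\big[-G^{-1}(S_2U)^\top,\ \Psi^{-\top}\big]\operatorname{diag}(S_2E,I).
$$

Adding combinations of the last $s_1$ columns to the first $n$ turns $Z$ into

$$
\begin{pmatrix}M&U\Psi^{-\top}\\0&\Psi^{-\top}\end{pmatrix}.
$$

This proves the determinant formula. Since $[I,-U]\bar U=0$, we have $[I,-U]Z=[M,0]$ and $[I,-U]\mathcal R(J)=J$. Hence $[I,0]Z^{-1}=M^{-1}[I,-U]$, and the second identity follows.

*First sketch.* By (S2), with probability $0.99$,

$$
\tfrac12(I+E^2)\preceq I+UU^\top\preceq\tfrac32(I+E^2).
$$

Fix such an $S_1$. Let $Q$ be an orthonormal basis for the range of $\bar U$, and put $W_Y=(I-QQ^\top)\binom Y0$. The Woodbury identity gives

$$
W_Y^\top W_Y=Y^\top(I+UU^\top)^{-1}Y\preceq2Y^\top(I+E^2)^{-1}Y .
$$

Thus $\|W_E\|_2^2\le2$ and $\|W_E\|_F^2\le2r$. Since $M^2\preceq2(I+E^2)$, also $\|W_J\|_F^2\le4\|M^{-1}J\|_F^2$.

*Second sketch.* Let $D=\operatorname{diag}(S_2^\top S_2,I)$, so that $G=\bar U^\top D\bar U$. Then $\mathcal R(Y)=(I-Q(Q^\top DQ)^{-1}Q^\top D)\binom Y0$. The matrix in parentheses annihilates $Q$, and $Q^\top W_Y=0$. Therefore

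$$
\mathcal R(Y)=W_Y-Q(Q^\top DQ)^{-1}Q^\top(D-I)W_Y ,
$$

and the two summands have orthogonal ranges.

The matrix $[Q,W_E/\sqrt2]$ has spectral norm at most one and squared Frobenius norm at most $2s_1$. Apply Lemma S2 to its first $n$ rows. With probability $0.99$,

$$
\|Q^\top(D-I)Q\|_2\le\tfrac12,\qquad\|Q^\top(D-I)W_E\|_2\le\tfrac1{\sqrt2}.
$$

The second summand of $\mathcal R(E)$ then has norm at most $\sqrt2$ and rank at most $s_1$. Hence $\|\mathcal R(E)\|_2\le2$ and $\|\mathcal R(E)\|_F^2\le2r+2s_1\le4s_1$.

By (S1), $\mathbb E\|Q^\top(D-I)W_J\|_F^2\le(2s_1/s_2)\|W_J\|_F^2$. With probability $0.99$, this squared norm is therefore at most $\|W_J\|_F^2$. On both events, $\|\mathcal R(J)\|_F^2\le5\|W_J\|_F^2\le20\|M^{-1}J\|_F^2$.

*Norms of $Z$.* The matrix $V=\bar U\Psi^{-\top}$ has the same range as $Q$ and satisfies $V^\top DV=I$. Its singular values thus lie in $[\sqrt{2/3},\sqrt2]$. It follows that $\|Z\|_2^2\le9+2$ and $\|Z-I\|_F^2\le4s_1+(1+\sqrt2)^2s_1\le10s_1$.

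For the inverse, let $Z\binom ab=x$ with $\|x\|=1$. Then $a=M^{-1}[I,-U]x$. By (6), $M\succeq I/\beta$, so

$$
\|a\|^2\le\|M^{-1}(I+UU^\top)M^{-1}\|_2\le\frac32\max_{\lambda\in\operatorname{spec}E}\frac{1+\lambda^2}{(1+\lambda)^2}\le3\beta^2 .
$$

Also $\|Vb\|\le1+3\|a\|$, which gives $\|b\|^2\le\frac32(1+3\sqrt3)^2\beta^2<58\beta^2$. Hence $\|Z^{-1}\|_2\le8\beta$. ∎

### S3.3 Approximation of the Log-Determinant and its Derivative

**Proof of Theorems 2 and 3.** Since $\log\det K=\log\det P+\log\det M$, we work with $M$. Run Lemma S4 with failure probability $\delta/2$ and condition on its success. It suffices to give estimators that succeed with probability $3/4$.

*Case 1: $\|E\|_F\le\frac12$.* Here $r\le\|E\|_F^2\le\frac54r$ and $r<1$. Use Proposition S1 with $\Lambda=0$, $\Theta=E$, $\mathcal I=[-\frac12,\frac12]$ and $T=C\|E\|_F^6/\varepsilon^2$. Part (a), with $f(x)=\log(1+x)$, proves Theorem 2. For Theorem 3, write

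$$
\operatorname{tr}(M^{-1}J)=\operatorname{tr}J-\operatorname{tr}(EJ)+\operatorname{tr}(M^{-1}E^2J).
$$

The first two terms cost $O(n^2)$. Estimate the third by part (b) with $f(x)=1/(1+x)$, and use $\|J\|_F\le\frac32\|M^{-1}J\|_F$.

*Case 2: $\|E\|_F>\frac12$.* Here $r\ge\frac15$, so $\min\{r^3,r^\omega\}\asymp r^\omega$. If $\varepsilon<n^{-3/2}$, a Cholesky factorization fits within (7). Otherwise apply Lemma S5 with $\rho=\max\{\bar r,1\}$, and condition on its bounds. Put $n'=n+s_1$ and

$$
\Omega=\frac14\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad X=\begin{pmatrix}0&I-\Omega\\I+\Omega&0\end{pmatrix}.
$$

Define $X_0$ in the same way with $I$ in place of $Z$. It is simple. Since $\|\Omega\|_2\le1$ and $X^2=\operatorname{diag}(I-\Omega^2,I-\Omega^2)$, all powers of $X$ have norm at most $2$. The same holds for $X_0$. The difference $R=X-X_0$ is $s_2$-factored, with $\|R\|_2\le2$ and $\|R\|_F^2=\frac14\|Z-I\|_F^2\le3s_1$.

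The eigenvalues of $I-ZZ^\top/16$ lie in $[0,1-1/(1024\beta^2)]$. Also $\operatorname{tr}X^{2k}=4\operatorname{tr}(I-ZZ^\top/16)^k$, and $\det Z>0$. Therefore

$$
\log\det Z=n'\log4-\frac18\sum_{k\ge1}\frac{\operatorname{tr}X^{2k}}k,\qquad
Z^{-1}=\frac1{16}\sum_{k\ge0}Z^\top\Big(I-\frac{ZZ^\top}{16}\Big)^k. \tag{S5}
$$

The lower left $n'\times n'$ corner of $X^{2k+1}$ is $\frac14Z^\top(I-ZZ^\top/16)^k$. Let $\tilde J$ be the matrix of order $4n'$ whose upper right $n'\times n'$ corner is $[\mathcal R(J),0]$ and whose other entries vanish. Lemma S5 gives

$$
\operatorname{tr}(M^{-1}J)=\frac14\sum_{k\ge0}\operatorname{tr}(X^{2k+1}\tilde J),\qquad\|\tilde J\|_F^2\le20\|M^{-1}J\|_F^2. \tag{S6}
$$

These series converge geometrically. Since $\varepsilon\ge n^{-3/2}$ and $r\le n$, truncation after $m=O(\beta^2\log(\beta n))$ terms costs at most half of the allowed error in either theorem. Set $\Gamma=2m+1$ and $s=\max\{s_2,6\Gamma^3s_1\}$, so that $r\le s=\tilde O(r)$.

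For Theorem 2, expand each $\operatorname{tr}X^{2k}$ by (S4). The traces of powers of $X_0$ are explicit. There remain $O(m^2)$ traces $\operatorname{tr}(X^jRX_0^a)$, with $\|RX_0^a\|_F^2\le12s_1\le s$. Lemma S3(b) estimates each with variance at most $\Gamma^{O(1)}/t$.

For Theorem 3, Lemma S3(b) estimates each retained term of (S6) with variance at most $\Gamma^{O(1)}\|M^{-1}J\|_F^2/(rt)$.

In both cases take $t=\lceil\Gamma^C\varepsilon^{-2}\rceil$ for a large constant $C$. By Chebyshev's inequality, the sampling error is at most half of the allowed error with probability $0.9$. The overall success probability exceeds $3/4$, and the cost is $\tilde O(n^2+r^\omega/\varepsilon^2)$. ∎

**Proof of Corollaries 1 and 2.** Form $M$, the trace $\operatorname{tr}(P^{-1}P')$ and the matrix

$$
J=B^{-1}(\partial K)B^{-\top}-MB^{-1}P'B^{-\top}
$$

in $O(n^2\ell)$ operations. Then $M^{-1}J=\Delta_\partial$ and $\operatorname{tr}(K^{-1}\partial K)=\operatorname{tr}(P^{-1}P')+\operatorname{tr}(M^{-1}J)$.

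Compute $\bar r$ by Lemma S4. Apply Theorem 2 or 3 with

$$
\varepsilon=\min\Big\{1,\ \frac{\varepsilon_{\rm MC}(\bar r/180)^{3/2}}{2n}\Big\},
$$

allowing failure probability $\delta/2$ in each step. The error bounds follow from $\varepsilon\le\varepsilon_{\rm MC}r^{3/2}/(2n)$ and (3). The cost follows from $\min\{r^3,r^\omega\}/\varepsilon^2=O(r^\omega+n^2/\varepsilon_{\rm MC}^2)$.

If also $K\preceq\beta P$, the spectrum of $E$ lies in $[1/\beta-1,\beta-1]$. Argue as in Case 1 on this interval, with $T=C_\beta n^2/\varepsilon_{\rm MC}^2$. The error bounds follow from $\|E\|_F^2\le(1+\beta^2)r$ and $\|J\|_F\le\beta\|\Delta_\partial\|_F$. Taking medians gives total cost $\tilde O(n^2\ell)$. ∎

## S4 GP Hyperparameter Optimization

**Proof of Theorem 4.** Take $B=\sigma I$. Then $E\succeq0$ and (6) holds with $\beta=1$. For $x\ge0$ we have $x^2/(1+x^2)\le2x/(1+x)$, so $r\le2d_{\rm eff}$. Theorem 2 gives $\log\det K$ within $\varepsilon$, with probability $0.97$, at the stated cost.

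For the quadratic term, compute $\bar r$ with failure probability $0.01$, and apply Lemma S5 with $J=y$. With probability $0.97$, it gives $M^{-1}y=[I,0]Z^{-1}\mathcal R(y)$ with $\|\mathcal R(y)\|\le\sqrt{20}\,\|y\|$ and with $Z$ well conditioned.

The first $O(\log\eta^{-1})$ terms of the second series in (S5) then approximate $M^{-1}y$ within $\eta\|y\|$. Each term costs $\tilde O(n^2)$. Since $K^{-1}=\sigma^{-2}M^{-1}$, the resulting error in $y^\top K^{-1}y$ is at most $\eta\|y\|^2/\sigma^2$. An inverse polynomial $\eta$ makes this at most $\varepsilon$. Both errors enter $\mathcal L$ with the factor $\frac12$, and the total failure probability is below $0.1$. ∎
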